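\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{Semidefinite Representability of the Cone of Convex Anisotropy Functions in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semidefinite method of \v{S}ev\v{c}ovi\v{c} and Trnovsk\'a for the planar inverse Wulff problem rests on an exact description, by linear matrix inequalities, of the convex anisotropy functions with finitely many Fourier modes. We ask whether such a description exists in $\R^n$ for anisotropy functions composed of spherical harmonics of degree at most $d$. We prove that it exists if and only if $n=2$, or $d\le2$, or $n=d=3$. It fails already for centrally symmetric anisotropies of degree four in $\R^3$. The negative results are obtained by producing polynomials of Choi--Lam and Motzkin type as limits of the surface stiffness. In the exceptional case $n=d=3$ we determine the curves along which the stiffness can vanish, and we construct sum of squares certificates of bounded degree.
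\end{abstract}

\section{Introduction}

Since the work of Wulff \cite{Wulff}, the equilibrium shape of a crystal has been described by an anisotropy function $\sigma\ge0$ on the unit sphere $S^{n-1}$. A closed hypersurface $\Gamma\subset\R^n$ with outer normal $\mathbf n$ has the interface energy $L_\sigma(\Gamma)=\int_\Gamma\sigma(\mathbf n)\,dS$. For a given enclosed volume, this energy is minimized by a dilate of the Wulff shape
\[
W_\sigma=\{x\in\R^n \mid x\cdot u\le\sigma(u)\ \text{for all}\ u\in S^{n-1}\}.
\]
The function $\sigma$ is called convex if its positively homogeneous extension of degree one is convex. In the plane this is the condition $\sigma+\sigma''\ge0$.

In the inverse Wulff problem, introduced by \v{S}ev\v{c}ovi\v{c} and Trnovsk\'a \cite{ST,ST2}, the curve $\Gamma$ is given and one looks for the convex anisotropy function that minimizes its anisoperimetric ratio. They truncate the Fourier series of $\sigma$ and reduce the problem to a semidefinite program. The reduction is exact in part because, by the Riesz--Fej\'er theorem, the cone of admissible truncated series is a projection of the solution set of a linear matrix inequality \cite[Lemma~3.1]{ST}. Bayen and Henrion \cite{BH} used the same kind of description for planar convex bodies with width constraints.

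Crystals, however, are three-dimensional. The purpose of this paper is to decide when such a description exists for the cone $\K_{n,d}$ of convex anisotropy functions on $S^{n-1}$ composed of spherical harmonics of degree at most $d$. The answer resembles Hilbert's theorem on sums of squares, with two elementary series and one exceptional case:
\[
\K_{n,d}\ \text{is semidefinite representable}\iff n=2,\ \ d\le2,\ \ \text{or}\ \ n=d=3 .
\]

Convex semialgebraic sets without a semidefinite representation were discovered by Scheiderer \cite{Sch}. Further examples include sets of separable states \cite{Faw}, cones of curvature operators \cite{BKM} and copositive cones \cite{BKT,Nis}. Our negative results use Scheiderer's necessary condition in the form given to it by Fawzi \cite{Faw}. The difficulty is to violate this condition within a small space of functions. For even anisotropies of degree four in $\R^3$ the space is that of ternary quartic forms, in which both the nonnegative forms (Hilbert) and the convex forms \cite{ABP} do constitute representable cones.

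On the positive side, Helton and Nie \cite{HN} proved representability under curvature assumptions, Scheiderer \cite{SchC} proved it for convex hulls of curves, and Hildebrand \cite{Hil} for nonnegative cubics on $S^2$. The convexity condition defining $\K_{3,3}$ is an inequality on a three-dimensional manifold. It admits degenerate zeros and whole curves of zeros, and it needs a different argument. To our knowledge the representability of $\K_{n,d}$ for $n\ge3$ has not been studied before.

In Section~2 we fix the notation and settle the elementary cases. Section~3 contains the negative results. In Section~4 we describe the zeros of the stiffness for $n=d=3$, and in Section~5 we use this description to prove representability. The classification and its consequence for the inverse Wulff problem are stated in Section~6. One algebraic proof is deferred to the Appendix.

\section{Preliminaries and notations}

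\subsection{Anisotropy functions and their stiffness}

Let $n\ge2$ and let $V_{n,d}$ be the space of restrictions to $S^{n-1}$ of real polynomials of degree at most $d$. For $\sigma\in V_{n,d}$ put $\Phi_\sigma(x)=|x|\sigma(x/|x|)$, and let $H_\sigma(u)$ be the restriction of $\nabla^2\Phi_\sigma(u)$ to $u^\perp$. By a \emph{frame} we mean an orthonormal pair $(u,v)$. The \emph{stiffness} of $\sigma$ is the function $\rho_\sigma(u,v)=v^TH_\sigma(u)v$ on the manifold $M$ of frames. It is the value at $\theta=0$ of $\sigma+\sigma''$ along the circle $u\cos\theta+v\sin\theta$. Hence, for any smooth extension $p$ of $\sigma$,
\begin{equation}\label{rho}
\rho_\sigma(u,v)=p(u)-u\cdot\nabla p(u)+v^T\nabla^2p(u)v .
\end{equation}
The stiffness vanishes identically if and only if $\sigma$ is linear. The function $\Phi_\sigma$ is convex if and only if $\rho_\sigma\ge0$, and then it is the support function of $W_\sigma$ (cf.\ \cite{Schn}). We define
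\[
\C_{n,d}=\{\sigma\in V_{n,d}\mid\rho_\sigma\ge0\},\qquad
\K_{n,d}=\{\sigma\in\C_{n,d}\mid\sigma\ge0\}.
\]
The cone $\K^N$ of \cite{ST} is $\K_{2,N-1}$.

Near $u=e_n$ we also use the function $g_\sigma(x)=\Phi_\sigma(x,1)$, $x\in\R^{n-1}$, and we write $r=|x|$. If $X=(x,1)$ and $b$ is the component of $(a,0)$ orthogonal to $X$, then by homogeneity
\begin{equation}\label{graph}
a^T\nabla^2g_\sigma(x)a=\frac{|b|^2}{|X|}\,\rho_\sigma\Big(\frac X{|X|},\frac b{|b|}\Big).
\end{equation}

\subsection{Semidefinite representations}

A set is \emph{semidefinite representable}, or briefly \emph{representable}, if it is an affine image of a set $\{y\mid\mathcal A(y)\succeq0\}$, where $\mathcal A$ is an affine map into real symmetric matrices. This property is preserved by affine images and preimages, finite intersections, Minkowski sums and conic hulls. Sums of squares of polynomials of bounded degree form a representable cone (see \cite{NP} for these facts).

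\begin{lem}\label{easy}
\begin{enumerate}
\item[(i)] If $\K_{n,d}$ is representable, then so is $\C_{n,d}$. The converse holds if $n=2$, $d\le2$ or $n=d=3$.
\item[(ii)] The cone $\C_{n,d}$ is representable if $n=2$ or $d\le2$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) A support function has a linear minorant, so $\C_{n,d}$ is the sum of $\K_{n,d}$ and the linear functions in $V_{n,d}$. In the three listed cases the cone $\{\sigma\in V_{n,d}\mid\sigma\ge0\}$ is representable, by the Riesz--Fej\'er theorem, the S-lemma and Hildebrand's theorem \cite{Hil}, respectively.

(ii) For $n=2$ apply the Riesz--Fej\'er theorem to $\sigma+\sigma''$, as in \cite{ST}. For $d\le2$ we have $\sigma=u^TAu$ up to a linear function, and $\rho_\sigma=2v^TAv-u^TAu$. This is nonnegative if and only if $sI\preceq A\preceq2sI$ for some $s\in\R$.
\end{proof}

\section{Cones without a semidefinite representation}

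\subsection{A necessary condition}

The following proposition is a variant of the arguments in \cite{Sch,Faw}. We prove it in the form that we need.

\begin{prop}\label{nec}
Let $V\subset V_{n,d}$ be an $O(n)$-invariant subspace such that $\C_{n,d}\cap V$ is representable. Let $\sigma_\eps$ be a bounded family in $\C_{n,d}\cap V$, and let $\Psi$ be a smooth map from a neighbourhood of $0\in\R^{1+m}$ to $M$. Suppose that, for some $k\in\mathbb N$,
\[
\lim_{\eps\to0+}\eps^{-2k}\rho_{\sigma_\eps}(\Psi(\eps,\eps x))=P(x)\quad\text{for all }x\in\R^m .
\]
Then $P$ is a sum of squares of polynomials.
\end{prop}

\begin{proof}
Write $\C_{n,d}\cap V=\{\pi(y)\mid\mathcal A(y)\succeq0\}$. After restricting $y$ to the affine hull of the feasible set and deleting the common kernel of the matrices, we may assume that $\mathcal A(y)\succ0$ for some $y$. By semidefinite duality, for each $\xi\in M$ there are $B(\xi)\succeq0$ and $\beta(\xi)\ge0$ with
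\[
\rho_{\pi(y)}(\xi)=\operatorname{tr}(\mathcal A(y)B(\xi))+\beta(\xi)\quad\text{for all }y.
\]
They can be chosen semialgebraically in $\xi$. Let $U$ be the span of $\beta^{1/2}$ and the entries of $B^{1/2}$. Since $\operatorname{tr}(\mathcal AB)$ is the sum of squares of the entries of $\mathcal A^{1/2}B^{1/2}$, we have $\rho_{\sigma_\eps}=\sum_ih_{\eps,i}^2$ with a fixed number of functions $h_{\eps,i}\in U$.

Semialgebraic functions are smooth on an open dense set. Rotating $\sigma_\eps$ and $\Psi$ together, we may assume that all elements of $U$ are smooth on a closed ball around $\Psi(0)$. On this ball the $h_{\eps,i}$ are uniformly bounded. As $\dim U<\infty$, they are also bounded in $C^{k+1}$. Taylor's formula gives
\[
\eps^{-k}h_{\eps,i}(\Psi(\eps,\eps x))=P_{\eps,i}(x)+O(\eps)
\]
for each $x$, where $P_{\eps,i}$ are polynomials of degree at most $k$. They are bounded at each point as $\eps\to0$, so they converge along a subsequence to polynomials $P_i$. Then $P=\sum_iP_i^2$.
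\end{proof}

\subsection{Even anisotropy functions of degree four}

\begin{thm}\label{quartic}
For $n\ge3$ the cone of even functions in $\C_{n,4}$ is not representable.
\end{thm}

\begin{proof}
Let $\sigma_*=1+2u_n^2-\frac13u_n^4$. By \eqref{rho},
\[
\rho_{\sigma_*}=(1-u_n^2)^2+4(1-u_n^2)v_n^2 .
\]
Since $v_n^2\le1-u_n^2$, formula \eqref{graph} shows that $g_{\sigma_*}=\mathrm{const}+O(r^6)$ and that $\nabla^2g_{\sigma_*}\succeq cr^4I$ for $r\le1$, with $c>0$. For $0<\eps\le1$ put
\[
q_\eps(x)=\tfrac1{12}x_2^4+\tfrac12\eps^2x_1^2x_2^2+\tfrac12\eps^6x_2^2 .
\]
Then
\[
a^T\nabla^2q_\eps\,a=\eps^2x_2^2a_1^2+4\eps^2x_1x_2a_1a_2+(x_2^2+\eps^2x_1^2+\eps^6)a_2^2 .
\]
The inequality of arithmetic and geometric means gives
\[
x_1^4a_1^2+\eps^2x_2^2a_1^2+x_2^2a_2^2+\eps^6a_2^2\ge4\eps^2|x_1x_2a_1a_2|,
\]
and so $\nabla^2q_\eps+r^4I\succeq0$.

Let $\tau_\eps$ be the quartic form for which $\tau_\eps(x,1)$ is the Taylor polynomial of order four of $(1+r^2)^{3/2}q_\eps(x)$. Restricted to the sphere, it satisfies $g_{\tau_\eps}=q_\eps+O(r^6)$ and $\nabla^2g_{\tau_\eps}=\nabla^2q_\eps+O(r^4)$, uniformly in $\eps$. Put $\sigma_\eps=\Lambda\sigma_*+\tau_\eps$. For a sufficiently large constant $\Lambda$ we have $\nabla^2g_{\sigma_\eps}\succeq0$ for $r\le1$, and $\rho_{\sigma_\eps}\ge0$ for $u_n^2\le1/2$. As $\sigma_\eps$ is even, it belongs to $\C_{n,4}$.

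At $x=(\eps^2\xi,\eps^3\eta,0,\dots,0)$ and $a=(1,\eps\zeta,0,\dots,0)$ we obtain
\[
\eps^{-8}a^T\nabla^2g_{\sigma_\eps}(x)a\ \to\ P=\kappa\xi^4+\eta^2+\zeta^2+\eta^2\zeta^2+\xi^2\zeta^2+4\xi\eta\zeta
\]
with a constant $\kappa$. The factor in \eqref{graph} tends to one, so this is a limit of the kind considered in Proposition~\ref{nec}.

The polynomial $P$ is a modification of the Choi--Lam quartic \cite{CL}. Suppose that $P=\sum_iP_i^2$, so that $\deg P_i\le2$. The monomials $1,\xi^2,\eta^4,\zeta^4,\xi^2\eta^2$ do not occur in $P$. Hence, successively, $1,\xi,\eta^2,\zeta^2,\xi\eta$ do not occur in any $P_i$. If $\alpha_i$ and $\beta_i$ are the coefficients of $\eta$ and $\xi\zeta$ in $P_i$, then $\sum\alpha_i^2=\sum\beta_i^2=1$ and $2\sum\alpha_i\beta_i=4$. This contradicts the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Anisotropy functions of degree three}

\begin{thm}\label{cubic}
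For $n\ge4$ the cone $\C_{n,3}$ is not representable.
\end{thm}

\begin{proof}
Write $u=(u',u_n)$ and $v=(v',v_n)$. For $\omega\in S^{n-2}$ put $q=\omega_1\omega_2$, $R=|\omega-e_3|^2=2(1-\omega_3)$ and
\[
G_\eps(\omega)=\omega_2^2(R-\omega_1^2)+R^3+\eps^6\omega_2^2-3\eps^2\omega_2^2R .
\]
The first term is at least $\omega_2^4$, so $G_\eps\ge0$ by the inequality of arithmetic and geometric means. The function $G_\eps+q^2$ has degree three. On the sphere it is therefore the sum of a quadratic and a cubic form. Hence there is a bounded family of cubic polynomials $F_\eps(u')$ with
\[
F_\eps-\omega\cdot\nabla F_\eps=G_\eps+q^2+\tfrac12(\omega_1^2+\omega_2^2)\quad\text{on }S^{n-2}.
\]
With $\mu=\eps^{13}$ define
\[
\sigma_\eps=2-u_n^2+\mu\,u_1u_2u_n+\mu^2F_\eps(u')+\mu^3 .
\]

The stiffness of $2-u_n^2$ is $u_n^2+2|v'|^2$, which vanishes only for $v=\pm e_n$. The stiffness is even in $v$, so for small $\eps$ it suffices to check the sign of $\rho_{\sigma_\eps}$ near $v=e_n$. There we use the coordinates
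\[
u=\omega\cos\alpha+e_n\sin\alpha,\qquad v=\sqrt{1-|z|^2}\,(e_n\cos\alpha-\omega\sin\alpha)+z,
\]
where $z\in\R^{n-1}$ and $z\perp\omega$. Let $\delta^2=\alpha^2+|z|^2$ and let $\nabla_S$ be the spherical gradient. By \eqref{rho},
\begin{align*}
\rho_{\sigma_\eps}={}&3\alpha^2+2|z|^2+\mu(2z\cdot\nabla_Sq-6\alpha q)\\
&+\mu^2(F_\eps-\omega\cdot\nabla F_\eps)+\mu^3+O(\delta^4+\mu^4).
\end{align*}
Since $|\nabla_Sq|^2=\omega_1^2+\omega_2^2-4q^2$, completing the squares yields
\[
\rho_{\sigma_\eps}=3(\alpha-\mu q)^2+2\big|z+\tfrac\mu2\nabla_Sq\big|^2+\mu^2G_\eps(\omega)+\mu^3+O(\delta^4+\mu^4).
\]
For small $\delta$ and $\mu$ the remainder is dominated by the two squares and $\mu^3$. Thus $\sigma_\eps\in\C_{n,3}$ for small $\eps$.

Now take $\omega\in S^2\subset S^{n-2}$ with $\omega_1=\eps^2\xi$, $\omega_2=\eps^3\eta$, $\omega_3>0$, and put $\alpha=\mu q$, $z=-\frac\mu2\nabla_Sq$. This frame is a smooth function of $(\eps,\eps\xi,\eps\eta)$. We have $R=\eps^4\xi^2+\eps^6\eta^2+O(\eps^8)$, and so
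\[
\eps^{-38}\rho_{\sigma_\eps}\ \to\ \xi^6+\eta^4+\eta^2-3\xi^2\eta^2 .
\]
The homogenization of the limit is the Motzkin form, which is not a sum of squares (see \cite{CL}). Proposition~\ref{nec} completes the proof.
\end{proof}

\section{Zeros of the stiffness in the case $n=d=3$}

Throughout this section $\sigma\in\C_{3,3}$ is not linear. We call a direction $u$ \emph{flat} if $H_\sigma(u)=0$.

\begin{lem}\label{local}
\begin{enumerate}
\item[(i)] On every great circle, each zero of $\sigma+\sigma''$ has order exactly two. In particular, $\sigma$ has a positive mean value on every great circle.
\item[(ii)] If $e_3$ is flat, then $g_\sigma=g_4+O(r^5)$ up to an affine function, where $g_4$ is a quartic form and $\nabla^2g_4\succ0$ away from the origin. The form $\det\nabla^2g_4$ is a square only if $g_4$ is a multiple of $r^4$.
\item[(iii)] At every zero of $\rho_\sigma$ its Hessian has rank at least two.
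\end{enumerate}
\end{lem}

\begin{proof}
(i) A zero of higher order at $\theta=0$ would give
\[
\sigma+\sigma''=(1-\cos\theta)^2(a+b\cos\theta+c\sin\theta),\qquad a\ge\sqrt{b^2+c^2}.
\]
Orthogonality to $\cos\theta$ means $8a=7b$, whence $a=b=c=0$. The projection of $W_\sigma$ onto the plane of the circle is then a point, so $W_\sigma$ is a segment or a point. A segment has a nonsmooth support function and a point has a linear one. Both are excluded.

(ii) Convexity and $\nabla^2g_\sigma(0)=0$ force the third derivatives to vanish at $0$. We have
\[
g_\sigma=A(x,1)(1+r^2)^{-1/2}+T(x,1)(1+r^2)^{-1}
\]
with a quadratic form $A$ and a cubic form $T$. Therefore $g_4=r^2Q$ for a quadratic form $Q$.

Consider the great circle through $e_3$ with unit tangent $a$. On it, the even part of $\sigma$ is, up to a linear function, $\alpha s^2-\beta s^3$, where $s=1-\cos\theta$ and $\alpha=4Q(a)$. By (i), $\alpha>0$. The stiffness of this even part is
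\[
\alpha s(6-3s)-\beta s^2(15-8s)\ge0 .
\]
Taking $s=2$ and $s=3/2$ we get $0\le\beta\le\alpha/3$. Hence the number $\sigma(e_3)+\sigma(-e_3)=4\alpha-8\beta$, which does not depend on $a$, lies in $[4\alpha/3,4\alpha]$. So the eigenvalues of $Q$ have ratio at most three. A linear substitution then takes $g_4$ to $x^4+\kappa x^2y^2+y^4$ with $2\le\kappa\le4/\sqrt3$, where $\kappa=2$ only if the eigenvalues are equal. The Hessian determinant of this form is
\[
24\kappa(x^4+y^4)+(144-12\kappa^2)x^2y^2 .
\]
It is positive definite, and it is a square only for $\kappa=2$.

(iii) Let the zero be $(e_3,e_1)$ and write $g=g_\sigma(x,y)$. By \eqref{graph}, $\rho_\sigma$ is a positive multiple of $g_{xx}+2tg_{xy}+t^2g_{yy}$ in local coordinates $(x,y,t)$ on $M$. If $e_3$ is flat, the Hessian in $(x,y)$ is positive definite by (ii). Otherwise $g_{yy}(0)>0$. Moreover $g_{xxy}(0)=0$, because $g_{xx}$ has a minimum at $0$, and $g_{xxxx}(0)>0$ by (i). So the Hessian in $(x,t)$ is positive definite.
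\end{proof}

A flat direction $u$ gives a circle of zeros $(u,v)$ of the stiffness. The next proposition shows that all other nonisolated zeros are caused by symmetry. It is proved in the Appendix.

\begin{prop}\label{axial}
If $\det H_\sigma$ has infinitely many zeros on $S^2$, then $\sigma$ is axially symmetric up to a linear function.
\end{prop}

\section{Sums of squares of bounded degree}

A representation of $\C_{3,3}$ requires certificates of nonnegativity whose degree does not depend on $\sigma$. For curves, Scheiderer \cite{SchC} obtained such bounds by working over real closed fields. We work with sequences instead.

\subsection{Certificates near a zero of corank one}

A sequence of polynomials is called \emph{convergent} if the degrees are bounded and the coefficients converge. We write $X=(x,y)\in\R\times\R^2$. A sequence $f_j\in\R[X]$ is \emph{certified} if there is $r>0$ such that, along a subsequence,
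\begin{equation}\label{cert}
f_j=s_{0,j}+(r^2-|X|^2)s_{1,j},
\end{equation}
where $s_{0,j}$ and $s_{1,j}$ are sums of squares of bounded degree.

\begin{lem}\label{pd}
Let $E_j\to E$ be symmetric polynomial matrices with $E(0)\succ0$, and let $\omega_j$ be polynomial vectors of bounded degree. Then $\omega_j^TE_j\omega_j$ is certified.
\end{lem}

\begin{proof}
By induction on $|\alpha|$, the polynomial $r^{2|\alpha|}-X^{2\alpha}$ has the form \eqref{cert}. So has
\[
2r^{|\alpha|}(r^{|\alpha|}\pm X^\alpha)=(r^{|\alpha|}\pm X^\alpha)^2+r^{2|\alpha|}-X^{2\alpha}.
\]
Write $E_j=\sum_\alpha X^\alpha E_{j,\alpha}$. Diagonalizing $E_{j,\alpha}$, we see that
\[
r^{|\alpha|}\|E_{j,\alpha}\|\,|\omega_j|^2+X^\alpha\omega_j^TE_{j,\alpha}\omega_j
\]
has the form \eqref{cert}. It remains to choose $r$ so small that $E_j(0)\succeq\sum_{\alpha\ne0}r^{|\alpha|}\|E_{j,\alpha}\|I$ for large $j$.
\end{proof}

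\begin{lem}\label{key}
Let $f_j\to f$ be nonnegative polynomials with $f(0)=0$ and $\nabla_y^2f(0)\succ0$. Assume that
\begin{equation}\label{form}
f_j=\begin{pmatrix}w_j\\ \eps_j\end{pmatrix}^{T}G_j\begin{pmatrix}w_j\\ \eps_j\end{pmatrix},
\end{equation}
where $G_j\to G$ are symmetric $3\times3$ polynomial matrices, $\eps_j\to\eps$ are nonnegative numbers, and $w_j\to w$ are pairs of polynomials with $w(0)=0$ and $\partial_yw(0)$ invertible. Assume also that either all $\eps_j=0$, or all $\eps_j>0$ and
\begin{itemize}
\item[(F)] only finitely many points near $0$ are limits of points $X_j$ with $f_j(X_j)=o(\eps_j^2)$ along a subsequence.
\end{itemize}
Then $f_j$ is certified.
\end{lem}

\begin{proof}
Let $Q_j\to Q$ be the upper left $2\times2$ blocks of $G_j\to G$. If $\eps=0$, then $f=w^TQw$ and so $Q(0)\succ0$. By Lemma~\ref{pd} this settles the case $\eps_j=0$. Let $\eps_j>0$.

On a fixed complex disc around $x=0$, the equation $\nabla_yf_j=0$ has holomorphic solutions $y=Y_j(x)\to Y(x)$, real for real $x$, with $Y(0)=0$. The functions $Z_j(x)=w_j(x,Y_j(x))/\eps_j$ are uniformly bounded on a smaller disc. This is clear if $\eps>0$. If $\eps=0$, it follows from
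\[
\nabla_yf_j=\big(2(\partial_yw_j)^TQ_j+O(|w_j|)\big)w_j+O(\eps_j).
\]

Introduce a new variable $\zeta\in\R^2$ and put
\[
F_j(X,\zeta)=\begin{pmatrix}\zeta\\1\end{pmatrix}^TG_j(X)\begin{pmatrix}\zeta\\1\end{pmatrix},\qquad h_j(X,\zeta)=w_j(X)-\eps_j\zeta .
\]
On the set $h_j=0$ we have $F_j=f_j/\eps_j^2$. Thus $(Y_j(x),Z_j(x))$ is a critical point of $F_j(x,\cdot,\cdot)$ under the constraint $h_j=0$. Its Lagrange multiplier $\lambda_j(x)=(\partial_yw_j)^{-T}\nabla_yF_j$ and the critical value
\[
\psi_j(x)=F_j(x,Y_j(x),Z_j(x))=f_j(x,Y_j(x))/\eps_j^2
\]
are uniformly bounded holomorphic functions. We may assume that $Z_j,\lambda_j,\psi_j$ converge to $Z,\lambda,\psi$. By (F), $\psi\not\equiv0$.

By Hurwitz's theorem $\psi_j=W_jU_j$, where $W_j$ are monic real polynomials of a fixed degree whose roots tend to $0$, and $U_j\to U$ with $U(0)\ne0$. Since $\psi_j\ge0$ for real $x$, we have $W_j\ge0$ on $\R$ and $U(0)>0$. Hence $W_j=W_{1,j}^2+W_{2,j}^2$ with real polynomials, which we may assume to be convergent.

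Let $\tilde Y_j,\tilde Z_j,\tilde\lambda_j$ be the remainders of $Y_j,Z_j,\lambda_j$ on division by $xW_j$, that is, their Hermite interpolants at the roots of $xW_j$. By Cauchy's formula these are convergent sequences of real polynomials. Put
\[
\hat F_j=F_j-\tilde\lambda_j(x)\cdot h_j+\Lambda|h_j|^2 .
\]
At $(0,0,Z(0))$, the $(y,\zeta)$-Hessian of the limit $F-\tilde\lambda\cdot h$ is positive definite on the kernel of $d_{(y,\zeta)}h$. Indeed, it is given there by $\eps^{-2}\nabla_y^2f(0)$ if $\eps>0$, and by $2Q(0)$ if $\eps=0$. By Finsler's lemma we can fix $\Lambda$ so that the full $(y,\zeta)$-Hessian of $\lim\hat F_j$ is positive definite at this point.

Expand $\hat F_j$ in powers of $\omega_j=(y-\tilde Y_j(x),\zeta-\tilde Z_j(x))$:
\[
\hat F_j=a_j(x)+b_j(x)\cdot\omega_j+\omega_j^TE_j(X)\omega_j .
\]
The matrices $E_j$ can be taken independent of $\zeta$, because $\hat F_j$ is quadratic in $\zeta$. They converge to a matrix that is positive definite at $0$.

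At $(x,Y_j(x),Z_j(x))$ the function $\hat F_j$ equals $\psi_j$, and its $(y,\zeta)$-gradient equals $(\lambda_j-\tilde\lambda_j)\cdot\nabla h_j$. Therefore $a_j\equiv\psi_j$ and $b_j\equiv0$ modulo $xW_j$. Polynomial division gives $a_j=W_j\tilde U_j$ and $b_j=xW_jV_j$, where $\tilde U_j$ and $V_j$ are convergent polynomials and $\tilde U_j(0)=U_j(0)$. Consequently
\[
\hat F_j=\tilde U_j(W_{1,j}^2+W_{2,j}^2)+\sum_{i=1}^2W_{i,j}\,(xW_{i,j}V_j)\cdot\omega_j+\omega_j^TE_j\omega_j .
\]
This is a quadratic form in $(W_{1,j},W_{2,j},\omega_j)$. Its matrix depends only on $X$ and converges to a matrix that is positive definite at $0$. Substituting $\zeta=w_j(X)/\eps_j$ turns the left side into $f_j/\eps_j^2$, and Lemma~\ref{pd} applies.
\end{proof}

\subsection{Application to the cone $\C_{3,3}$}

For $n=3$ we identify $M$ with $SO(3)$ and lift $\rho_\sigma$ to the sphere $S^3$ of unit quaternions, where it is a polynomial of degree at most six. The frames with a given first vector form a great circle of $S^3$. The rotations of $\R^3$ about a fixed axis act on $S^3$ by isometries whose orbits are great circles.

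Let a great circle $C$ be cut out by a pair $\ell$ of orthonormal linear forms. Denote by $\mathcal T_C$ the space of harmonic polynomials in the two complementary coordinates. It restricts isomorphically onto the trigonometric polynomials on $C$. The squares of the complementary coordinates add up to $1-|\ell|^2$, so every polynomial on $S^3$ splits linearly as
\begin{equation}\label{split}
p=p_0+p_1\cdot\ell+\ell^Tp_2\ell,\qquad p_0\in\mathcal T_C,\quad p_1\in\mathcal T_C\times\mathcal T_C,
\end{equation}
with a symmetric polynomial matrix $p_2$. Here $p_0$ and $p_1$ give the values and the normal derivatives of $p$ on $C$. In each degree the splitting is bounded uniformly in $C$.

For $q\in S^3$ let $X\in\R^3$ be the stereographic coordinate centred at $q$. Let $\mathcal Q_k(q)$ be the cone of functions
\[
(1+|X|^2)^{-k}\big(s_0+(k^{-2}-|X|^2)s_1\big),
\]
where $s_0$ and $s_1$ are sums of squares of degree at most $4k$. These cones are representable and increase with $k$. Their elements are nonnegative for $|X|\le1/k$.

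\begin{prop}\label{uniform}
Let $\sigma\in\C_{3,3}$ be nonlinear and let $q\in S^3$. There is $k$ such that $\rho_\tau\in\mathcal Q_k(q)$ for all $\tau\in\C_{3,3}$ close to $\sigma$.
\end{prop}

\begin{proof}
Otherwise there are $\sigma_j\to\sigma$ in $\C_{3,3}$ with $f_j=\rho_{\sigma_j}\notin\mathcal Q_j(q)$. We obtain a contradiction by showing that $(1+|X|^2)^Nf_j$ is certified for some $N$. Polynomials of bounded degree on $S^3$ become polynomials in $X$ after multiplication by a fixed power of $1+|X|^2$. It is therefore enough to verify \eqref{form} and (F) on $S^3$. We pass to subsequences freely, and the symbol $O(\cdot)$ for polynomials includes a bound on the degree.

If $\rho_\sigma(q)>0$, we use Lemma~\ref{pd}. Let $\rho_\sigma(q)=0$. By Lemma~\ref{local}(iii) we can rotate the chart so that $\nabla_y^2\rho_\sigma(0)\succ0$. The zeros near $q$ then lie on the arc $\nabla_y\rho_\sigma=0$. There are three cases.

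\medskip\noindent\emph{Case 1: $q$ is an isolated zero.} Apply Lemma~\ref{key} with $w_j=y$, $\eps_j=1$ and $G_j=\operatorname{diag}(0,0,f_j)$.

\medskip\noindent\emph{Case 2: the first vector of $q$ is flat.} Let this vector be $e_3$ and put $g_j=g_{\sigma_j}$. By Lemma~\ref{local}(ii), $\operatorname{tr}\nabla^2g_j$ attains its minimum over a fixed small disc at a point $p_j\to0$. Denote the minimum by $\eps_j^2$. Let $C_j=\{w_j=0\}$ be the great circle of frames whose first vector has the direction $(p_j,1)$, where $w_j$ are convergent pairs of orthonormal linear forms.

A nonnegative function with bounded second derivatives satisfies $|\nabla f|^2=O(f)$ on compact subsets. Hence $f_j=O(\eps_j^2)$ and $\nabla f_j=O(\eps_j)$ on $C_j$, and \eqref{split} gives \eqref{form}. For the same reason $\nabla^3g_j(p_j)=O(\eps_j)$.

It remains to check (F) when $\eps_j>0$. The matrices $\eps_j^{-2}\nabla^2g_j(p_j+\eps_j\xi)$ converge locally uniformly to $\nabla^2P(\xi)$. Here $P$ is a convex quartic polynomial with $\operatorname{tr}\nabla^2P\ge1$, and its leading form is the one in Lemma~\ref{local}(ii). Taylor's formula also gives
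\[
\nabla^2g_j(p_j+\xi)\succeq\big(c|\xi|^2-O(\eps_j|\xi|)\big)I
\]
for small $\xi$, with $c>0$. So every limit point in (F) is a frame $(e_3,v)$ for which $\partial_v^2P$ has a zero. We claim that there are finitely many such $v$.

Each zero of $\det\nabla^2P$ contributes one pair $\pm v$. The quartic $\det\nabla^2P$ is nonnegative and has a definite leading form. If it has infinitely many zeros, it has a repeated quadratic factor. By Lemma~\ref{local}(ii), the leading form of $P$ is then a multiple of $|z|^4$, where $z=\xi_1+i\xi_2$. After a translation and scaling,
\[
P=|z|^4+\operatorname{Re}(\beta z^3)+P_2,\qquad\deg P_2\le2 .
\]
For $v=e^{i\theta}$ we find
\[
\min\partial_v^2P=\partial_v^2P_2-\tfrac34(\operatorname{Re}\beta e^{3i\theta})^2-\tfrac94(\operatorname{Im}\beta e^{3i\theta})^2 .
\]
If this trigonometric polynomial has infinitely many zeros, its sixth harmonic gives $\beta=0$, and then $\nabla^2P_2=0$. This contradicts $\operatorname{tr}\nabla^2P(0)>0$ and proves (F).

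\medskip\noindent\emph{Case 3: $q$ is a nonisolated zero whose first vector is not flat.} By Proposition~\ref{axial}, $\rho_\sigma$ is invariant under the rotations about an axis. It vanishes on the orbit $C$ of $q$.

For $\tau$ near $\sigma$ put $\eta(\tau)=\int\min_y\rho_\tau(x,y)\,dx$, where $(x,y)$ ranges over a fixed small box in which the minimum is attained on the arc $\nabla_y\rho_\tau=0$. The function $\eta$ is real analytic. Let $\mathcal N$ be the intersection of $\C_{3,3}$ with a small closed ball around $\sigma$. The \L ojasiewicz inequality \cite[Theorem~6.4]{BM} gives $m\in\mathbb N$ such that
\begin{equation}\label{loj}
\operatorname{dist}\big(\tau,\mathcal N\cap\eta^{-1}(0)\big)^m=O(\eta(\tau)),\qquad\tau\in\mathcal N .
\end{equation}
Let $\tau_j$ be a point of $\mathcal N\cap\eta^{-1}(0)$ nearest to $\sigma_j$, and let $\nu_j=\|\sigma_j-\tau_j\|\to0$.

The function $\rho_{\tau_j}$ vanishes on an arc of frames near $q$ whose first vectors are not flat. By Proposition~\ref{axial} it is also invariant under the rotations about an axis, and it vanishes on an orbit $C_j=\{\ell_j=0\}$ tending to $C$. By \eqref{split}, $\rho_{\tau_j}=\ell_j^TB_j\ell_j$. On $C_j$ the matrix $2B_j$ is the normal Hessian. By invariance its determinant is constant along $C_j$, and it is bounded away from zero. So $B_j$ has a bounded polynomial inverse modulo $\ell_j$.

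We claim that for each $k\ge1$
\begin{equation}\label{newton}
f_j=w_j^TQ_jw_j+a_j+O(\nu_j^k),
\end{equation}
where $w_j=\ell_j+O(\nu_j)$, $Q_j=B_j+O(\nu_j)$, $a_j=O(\nu_j)$ and $a_j\in\mathcal T_{C_j}$. For $k=1$ this is clear. By \eqref{split} and the invertibility of $B_j$, the remainder in \eqref{newton} can be written as
\[
e_0+2\ell_j^TB_je_1+\ell_j^Te_2\ell_j,\qquad e_0\in\mathcal T_{C_j},\quad e_0,e_1,e_2=O(\nu_j^k).
\]
Adding $e_0,e_1,e_2$ to $a_j,w_j,Q_j$, respectively, we obtain \eqref{newton} with $k+1$ in place of $k$.

Take $k=m+1$ and $\eps_j^2=\|a_j\|+\nu_j^{m+1}$, with the supremum norm on $S^3$. Then $f_j=w_j^TQ_jw_j+\eps_j^2\alpha_j$ with convergent $\alpha_j$, which is \eqref{form}. Suppose that $\eps_j>0$. Evaluating $f_j$ on the curve $w_j=0$ gives $\eta(\sigma_j)=O(\eps_j^2)$. By \eqref{loj}, $\nu_j^{m+1}=o(\eps_j^2)$. Therefore $\alpha=\lim\alpha_j$ is a nonzero element of $\mathcal T_C$. It is nonnegative on $C$, because $f_j\ge0$ on $w_j=0$. Near $q$ we have $f_j\ge\eps_j^2\alpha_j$. So all limit points in (F) are zeros of $\alpha$ on $C$, and Lemma~\ref{key} applies.
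\end{proof}

\begin{thm}\label{exceptional}
The cone $\C_{3,3}$ is representable.
\end{thm}

\begin{proof}
Fix a nonlinear $\sigma\in\C_{3,3}$. Proposition~\ref{uniform} assigns to each $q\in S^3$ a number $k$ and a ball $|X|<1/k$. Finitely many of these balls, with data $(q_i,k_i)$, cover $S^3$. The cone
\[
\mathcal S_\sigma=\{\tau\in V_{3,3}\mid\rho_\tau\in\mathcal Q_{k_i}(q_i)\text{ for all }i\}
\]
is representable and is contained in $\C_{3,3}$. It contains all linear functions and a relative neighbourhood of $\sigma$ in $\C_{3,3}$. The elements of $\C_{3,3}$ that have norm one and are orthogonal to the linear functions form a compact set. Finitely many cones $\mathcal S_\sigma$ cover this set, and their Minkowski sum is $\C_{3,3}$.
\end{proof}

\section{Classification and the inverse Wulff problem}

\begin{thm}\label{main}
Let $n\ge2$. The cone $\K_{n,d}$ is semidefinite representable if and only if $n=2$, or $d\le2$, or $n=d=3$. The same holds for $\C_{n,d}$. For even $d$, the cone of even functions in $\K_{n,d}$ is semidefinite representable if and only if $n=2$ or $d\le2$.
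\end{thm}

\begin{proof}
The positive assertions follow from Lemma~\ref{easy} and Theorem~\ref{exceptional}. In every other case, one of the cones in Theorems~\ref{quartic} and~\ref{cubic} is a linear section of $\C_{n,d}$. So $\C_{n,d}$ is not representable, and by Lemma~\ref{easy}(i) neither is $\K_{n,d}$. Even convex anisotropy functions are nonnegative, so Theorem~\ref{quartic} also gives the last assertion.
\end{proof}

For a closed $C^1$ hypersurface $\Gamma\subset\R^n$, the finite-dimensional inverse Wulff problem of \cite{ST} takes the form
\begin{equation}\label{iwp}
\begin{array}{rl}
\max&|W_\sigma|\\
\text{s.\,t.}&L_\sigma(\Gamma)=L_1(\Gamma),\quad\sigma\in\K_{n,d}.
\end{array}
\end{equation}

\begin{cor}
For every $\Gamma$, the feasible set of \eqref{iwp} is a projection of the feasible set of a semidefinite program if and only if $n=2$, or $d\le2$, or $n=d=3$.
\end{cor}

\begin{proof}
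The Gauss map of $\Gamma$ is continuous and onto, so $L_\sigma(\Gamma)>0$ for every nonzero $\sigma\in\K_{n,d}$. Thus the feasible set is a compact affine section of $\K_{n,d}$ whose conic hull is $\K_{n,d}$.
\end{proof}

\section{Conclusions}

We determined all dimensions and degrees in which the convex polynomial anisotropy functions can be described exactly by linear matrix inequalities. In $\R^3$ this is possible up to degree three. From degree four on, every semidefinite model of the constraint must either omit some convex anisotropies or admit some inadmissible ones. Degree four is the first degree in which a crystal with the full symmetry of the cube can be anisotropic.

Our results concern the constraint set, and we make no claim about the volume objective in \eqref{iwp}. The proof for $n=d=3$ uses compactness and gives no bound on the size of the matrices. An explicit representation in that case remains to be found.

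\section*{Appendix}

Here we prove Proposition~\ref{axial}. Put $D=\det H_\sigma$. If $\sigma\in V_{3,2}$, then $\rho_\sigma=2v^TAv-u^TAu\ge0$ can vanish only when $u$ is an eigenvector for the largest eigenvalue of $A$. That eigenvalue is then multiple, and the claim follows.

Otherwise the cubic part of $\sigma$ has six zeros on the conic $u\cdot u=0$. They form three conjugate pairs, each cut out by a real linear form. This gives the classical factorization of Maxwell and Sylvester. After multiplying $\sigma$ by a nonzero constant, we have on the sphere
\[
\sigma=m_1m_2m_3+A+\text{affine},
\]
where $m_i$ are real linear forms of norm one and $A$ is a quadratic form, taken modulo $u\cdot u$. We call the $\pm m_i$ \emph{axes} and denote their inner products by $c_{ij}$. An axis is \emph{simple} if it occurs only once. The constant factor may be negative. This is harmless, since we use convexity only through two facts: $dD=0$ at the real zeros of $D$, and $\sigma$ has a nonzero mean on every great circle.

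By \eqref{rho}, with $L=p-u\cdot\nabla p$,
\[
D=L^2+L\big(\operatorname{tr}\nabla^2p-u^T\nabla^2p\,u\big)+u^T\operatorname{adj}(\nabla^2p)\,u .
\]
This polynomial has the leading form $16(m_1m_2m_3)^2$. The Zariski closure of the zeros of $D$ on $S^2$ contains an irreducible curve $\gamma\subset\{u\in\mathbb C^3\mid u\cdot u=1\}$ with infinitely many real points. This curve is invariant under conjugation, and $D$ and $dD$ vanish on it. Each of its points at infinity is a zero of some $m_i$, and we then call that axis \emph{active}.

Given a unit linear form $t$, choose coordinates with $t=u_3$ and put $z=u_1+iu_2$, $S=1-t^2$. Then $u_1-iu_2=S/z$, and $\sigma=\sum_kF_k(t)z^k$ is a Laurent polynomial. By \eqref{rho}, in the basis formed by the meridian and the parallel, the term $F(t)z^k$ contributes to $H_\sigma$ the entries
\begin{equation}\label{entries}
\begin{aligned}
H_{11}&=z^k\big[(1-k)F-(2k+1)tF'+SF''+k(k-1)t^2F/S\big],\\
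H_{22}&=z^k\big[(1-k)F-tF'-k(k-1)F/S\big],\\
H_{12}&=iz^k\big[k(k-1)tF/S-kF'\big].
\end{aligned}
\end{equation}
For $k=0$ we denote the diagonal entries by $r_1=r_2+SF_0''$ and $r_2=F_0-tF_0'$. Up to conjugation, every branch of $\gamma$ at infinity satisfies $z\to\infty$ and $t/z\to0$, where $t$ is the corresponding active axis.

\medskip\noindent\emph{Step 1: on such a branch $t$ has a finite limit $t_0$.} Suppose that $t\to\infty$. Discard the monomial $z$ from $\sigma$, as it does not contribute to $H_\sigma$. Among the terms of total degree three in $(t,z)$, let $T_0$ be the one with the highest power of $z$. It is a nonzero multiple of $tz^2$, $t^2z$ or $t^3$. Let $A_0$ be the analogous term of degree two, or zero if there is none.

Along the branch all other terms are $o(N)$, where $N=|T_0|+|A_0|$. By \eqref{entries},
\[
H_{11}=-8T_0-3A_0+o(N),\qquad H_{22}=-2T_0-A_0+o(N),\qquad H_{12}=o(N).
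\]
The estimates hold term by term, so we may apply $\mathcal E=t\partial_t+z\partial_z$ to them. The equations $D=\mathcal ED=0$ give
\[
16T_0^2+14T_0A_0+3A_0^2=o(N^2),\qquad96T_0^2+70T_0A_0+12A_0^2=o(N^2).
\]
The two quadratic forms have no common nontrivial zero, which is a contradiction.

\medskip\noindent\emph{Step 2: conditions at an active axis $t=m_1$.} Write $m_j=c_{1j}t+\mu_jz+\bar\mu_jS/z$ and $\alpha=\mu_2\mu_3$. We have $F_3=0$ and $F_2'=\alpha$, and $D=D_4(t)z^4+D_3(t)z^3+\cdots$. The polynomial $z^{-4}D$ in $(t,1/z)$ vanishes together with its gradient along the branch. Hence
\[
D_4(t_0)=D_4'(t_0)=D_3(t_0)=0 .
\]
If $m_1$ is not simple, then $\alpha=0$ and \eqref{entries} gives $D_4=3F_2^2$. Thus
\begin{equation}\label{multiple}
F_2=0\quad\text{for an active axis that is not simple.}
\end{equation}

If $m_1$ is simple, write $F_2=\alpha(t+a)$ and $F_1=\alpha G$. The coefficient of $t^2$ in $G$ is $g=c_{12}/\mu_2+c_{13}/\mu_3$. By \eqref{entries},
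\begin{align*}
\alpha^{-2}D_4&=(2t+a)(8t+3a)+4,\\
\alpha^{-2}D_3&=(14t^2+6at+4)G'-\big(S(2t+a)+2(t+a)\big)G''.
\end{align*}
A double root of $D_4$ requires $a=\pm8$. Changing the signs of both $m_1$ and $\sigma$ reverses $a$ and leaves the corresponding numbers of the other axes unchanged. So we may assume that $a=8$ at every active simple axis. Then $t_0=-7/2$, and $D_3(t_0)=0$ gives $G=g(t^2+\frac{32}5t)+\mathrm{const}$. This determines the coefficients of $z^2$ and $tz$ in $A$, and therefore
\begin{equation}\label{A}
A=8m_2m_3-\tfrac85m_1(c_{12}m_3+c_{13}m_2)+\beta m_1^2,\qquad\beta\in\R .
\end{equation}
Moreover $D_4''=32\alpha^2$ and $D_3'(t_0)=72g\alpha^2$. The equation $\partial_tD=0$ now shows that, along the branch,
\begin{equation}\label{limit}
z\big(m_1+\tfrac72\big)\to-\tfrac94g .
\end{equation}

\medskip\noindent\emph{Step 3: if only one axis $t$ is active, the proposition holds.} By Step~1, $t$ is bounded on $\gamma$. It is therefore a constant $t_0$, and $t_0\in(-1,1)$ because $\gamma$ has infinitely many real points. By Step~2 the axis is not simple and $F_2=0$. The coefficient of $z^2$ in $D$ is then
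\[
F_1'\big((1+3t^2)F_1'-tSF_1''\big),
\]
and it has a double zero at $t_0$. So $F_1'$ is not a nonzero constant.

If $F_1'=b(t+a)$ with $b\ne0$, the coefficient equals $b^2(t+a)(4t^3+3at^2+a)$. The two nonconstant factors have a common root only at $0$ or $\pm1$, and the cubic has a multiple root only at $0$ or $\pm i$. Hence $t_0=a=0$. But on the equator we then have $D=(r_1(0)+2\operatorname{Re}bz)F_0(0)$. This does not vanish identically, since the mean value $F_0(0)$ is nonzero. Thus $F_1'=0$, and $\sigma=F_0(t)$ up to a linear function.

It remains to exclude two distinct active axes.

\medskip\noindent\emph{Step 4: a simple axis $m_1$ and a double axis $t=m_2=m_3$ cannot both be active.} Choose coordinates with $m_1=ct+sx$, where $x=u_1$ and $s\ne0$. By \eqref{multiple}, $\beta=0$ in \eqref{A}. With $a=-8c/5$ we obtain, up to a linear function,
\[
\sigma=F_0(t)+xF(t),\qquad F=s(t^2+2at),\qquad F_0=ct^3+(8+2ac)t^2+\kappa,
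\]
where $\kappa\ne0$ is the mean of $\sigma$ on the equator. Put $J=SF''-3tF'$. Then
\[
D=(r_1+Jx)(r_2-tF'x)-F'^2(S-x^2).
\]

The function $t$ is not constant on $\gamma$, and $(t,x)$ are local coordinates at its generic points. So the discriminant of this quadratic polynomial in $x$ vanishes identically. In particular, the middle coefficient $Jr_2-tF'r_1$ vanishes at each root of the leading coefficient
\[
F'(F'-tJ)=4s^2(t+a)(4t^3+3at^2+a).
\]
If $a=0$, the root $t=0$ gives $2s\kappa=0$, which is false. If $a\ne0$, the critical values $a$ and $a+a^3/4$ of the cubic factor have the same sign, so it has a nonreal root $t$. There $tJ=F'\ne0$, and we obtain
\[
0=r_2-t^2r_1=S(\kappa+2ac-24t^2).
\]
Thus $t$ is purely imaginary. This is incompatible with $4t^3=-a(3t^2+1)$.

\medskip\noindent\emph{Step 5: two simple axes $m_1,m_2$ cannot both be active.} Suppose they are. By \eqref{A} for both axes, $A-8(m_1+m_2)m_3$ vanishes at the four zeros of $m_1m_2$ on the conic. Hence
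\[
A=8(m_1+m_2)m_3+\tfrac85b\,m_1m_2,\qquad b\in\R .
\]
Comparing this with \eqref{A}, we get
\[
(5+c_{12})m_3+(b+c_{13})m_2\in\R m_1,\qquad(5+c_{12})m_3+(b+c_{23})m_1\in\R m_2 .
\]
So $m_3=\lambda_1m_1+\lambda_2m_2$, where
\[
(5+c_{12})(\lambda_1-\lambda_2)=c_{13}-c_{23}=(1-c_{12})(\lambda_1-\lambda_2).
\]
As $c_{12}\ne-2$, it follows that $\lambda_1=\lambda_2$.

Suppose that $m_3$ is not active. By \eqref{limit}, the function $(m_1+\frac72)(m_2+\frac72)$ is bounded on $\gamma$. It is therefore constant, with the value
\[
-\tfrac94\mu_2g=-\tfrac94(1+2c_{12})\le\tfrac94 .
\]
On the real sphere this function is at least $25/4$, a contradiction.

Suppose that $m_3$ is active. The argument above applies to each pair of axes and gives $m_1+m_2+m_3=0$ and $A=8\sum_{i<j}m_im_j$. Take $t$ orthogonal to the three axes. In suitable coordinates, $\sigma=x+6t^2+\kappa$ up to a linear function, where now $x=\frac14\operatorname{Re}z^3$. By \eqref{entries},
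\[
D=16x^2-(10r_2+24S+72)x+r_2(r_2+12S)-\tfrac94t^2S,\qquad r_2=\kappa-6t^2 .
\]
As in Step~4, the discriminant in $x$ vanishes identically. At $t=1$ it equals $36(\kappa-6)^2$, so $\kappa=6$. At $t=0$ it then equals $156^2-64\cdot108\ne0$. This contradiction completes the proof. \qed

\end{document}
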